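# CONSISTENCY OF MAXIMUM LIKELIHOOD ESTIMATES IN ENLARGED MODELS

Claude

*Autonomous unpublished manuscript*

An inconsistent maximum likelihood method can sometimes be repaired by adding densities to the model. We consider families of densities with separable likelihoods and a finite envelope on a nonatomic standard measure space. Call a family Bayes consistent if, for every prior, the posterior is exponentially consistent in variational norm throughout the Kullback–Leibler support. We show that countably many densities can be added to such a family so that all approximate maximum likelihood estimates become consistent at every point of the larger family. Among families with bounded likelihood ratios, the Bayes consistent ones are exactly the subfamilies of those in which maximum likelihood is consistent. Likewise, a closed convex family is Bayes consistent if and only if it lies in a convex family in which maximum likelihood is consistent. If the enlargement is unrestricted, every family with bounded likelihood ratios can be repaired.

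*AMS subject classifications.* 62G20, 62F15, 62F12.

*Key words and phrases.* Maximum likelihood estimates, posterior consistency, submodels, minimum distance estimates.

## 1. Introduction

Let $\mathscr P$ be a family of probability densities on a measure space $(X,\mathscr A,\mu)$, and let $x_1,x_2,\dots$ be independent observations with a density $p\in\mathscr P$. Consistency will refer to the distance

$$d(g,h)=\int|g-h|\,d\mu .$$

Wald (1949) gave sufficient conditions for the consistency of approximate maximum likelihood (AML) estimates, and Perlman (1972) found conditions which are also necessary. Strasser (1981) used Perlman's criterion to prove that consistency of all AML-estimates implies consistency of posterior distributions, assuming semicontinuity, local integrability and local compactness. Walker and Hjort (2001) obtained posterior consistency whenever the maximal likelihood ratio grows subexponentially. The converse of Strasser's theorem is false; see Schwartz (1965) or Bariletto, Flores and Walker (2025).

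Consistency of the Bayes method for all priors passes to subfamilies, since a prior on a subfamily is a prior on the family. Under Strasser's conditions the same is true of maximum likelihood, because Perlman's criterion is an upper bound for a supremum over the parameter set. Without those conditions there is no reason for it. We therefore ask: *which families are contained in a family where maximum likelihood is consistent?* The usual remedy for inconsistency, the method of sieves (Grenander, 1981), makes the family smaller. We ask when it helps to make the family larger.

The answer is a converse to Strasser's theorem. Under the standing assumptions of Section 2, every Bayes consistent family can be enlarged so that maximum likelihood is consistent, at the new points as well as the old. The enlarged family has a property which we call resistance, shared by all convex families and all families with bounded likelihood ratios. Conversely, only Bayes consistent families can be repaired by a resistant enlargement. Some restriction on the enlargement is needed for this converse, as our last theorem shows.

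The converse also gives Strasser's implication for convex families and for families with bounded likelihood ratios, without his three regularity conditions. In exchange we use consistency of maximum likelihood at all points, whereas he needs it only at the true one. The earlier arguments do not apply here: in the families constructed in Theorem 2.5, the maximal likelihood ratio grows exponentially at every point.

Vapnik (1995, Chapter 2) noted that empirical risk minimization becomes trivially consistent if one adds a loss function lying below all others. That device changes the target, and no probability density can play this role. Our added densities instead overfit the sample, by an amount which depends on how well their distribution functions fit it. This turns maximum likelihood into a minimum distance method in the sense of Wolfowitz (1957).

## 2. The results

Throughout, $(X,\mathscr A)$ is a standard Borel space and $\mu$ is $\sigma$-finite and nonatomic. We write $P_h$ both for the measure with density $h$ and for its infinite power. For a family $\mathscr P$ put

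$$L_n(h)=\prod_{i=1}^n h(x_i),\qquad L_n^*=\sup_{h\in\mathscr P}L_n(h).$$

A nonempty family is called a *model* if it satisfies the following two conditions.

(1) There is a countable $D\subseteq\mathscr P$ such that $L_n^*=\sup_{h\in D}L_n(h)$ $\mu^n$-a.e. for every $n$.

(2) The envelope $H=\sup_{h\in\mathscr P}h$ is finite $\mu$-a.e.

Condition (1) holds if the likelihoods are separable processes. It prevents us from influencing the maximal likelihood by changing densities on null sets. All enlargements will be models on the same measure space.

A model is *bounded* if there is a constant $K>1$ such that $h\le Kg$ a.e. for all its members $g,h$. It is *convex* or *closed* if it is so as a subset of $L^1(\mu)$.

**DEFINITION 2.1.** Let $\Delta_n(h)=n^{-1}\log(L_n^*/L_n(h))$. Measurable maps $T_n:X^n\to\mathscr P$ form a sequence of *AML-estimates* at $p\in\mathscr P$ if $\Delta_n(T_n)\to0$ $P_p$-a.e. The model is *ML-consistent at $p$* if every such sequence satisfies $d(T_n,p)\to0$ $P_p$-a.e. It is *ML-consistent* if this holds at each of its points.

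Strasser applies a bounded transformation to the normalized log-likelihoods before comparing them. The two definitions agree when $n^{-1}\log L_n^*$ stays bounded, for example in a bounded model with one of its members as dominating measure.

Let $I(p,h)=\int p\log(p/h)\,d\mu$. A prior is a Borel probability measure $\pi$ on $(\mathscr P,d)$, and its posterior is formed with jointly measurable versions of the densities. The point $p$ lies in the *Kullback–Leibler support* of $\pi$ if $\pi\{h:I(p,h)<\epsilon\}>0$ for all $\epsilon>0$.

**DEFINITION 2.2.** A model is *Bayes consistent* if for every prior, every member $p$ in its Kullback–Leibler support and every $\epsilon>0$, the posterior probability of $\{h:d(h,p)\ge\epsilon\}$ tends to zero exponentially fast $P_p$-a.e.

**DEFINITION 2.3.** A model $\mathscr Q$ is *resistant* if for every $\eta\in(0,1]$ there is a $t\in(0,1)$ with the following property. For any $g,h\in\mathscr Q$ there are a null set $Z$ and a countable set $N(g,h,\eta)\subseteq\{f\in\mathscr Q:d(f,g)\le\eta\}$ such that, for every finite $S\subseteq X\setminus Z$, some $f\in N(g,h,\eta)$ satisfies

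$$f\ge\max(e^{-\eta}g,\;th)\quad\text{on }S .$$

Thus a very small fraction of the sample cannot by itself rule out a neighbourhood of $g$ in favour of $h$. Bounded models are resistant, with $f=g$ and $t=1/K$. Convex models are resistant, with $t=\eta/2$ and $f=(1-t)g+th$.

We say that $p_i\to p$ *setwise* if $P_{p_i}(A)\to P_p(A)$ for all $A\in\mathscr A$. This is weak convergence in $L^1(\mu)$. The two methods will be linked by the following condition.

(W) If $p,p_1,p_2,\ldots\in\mathscr P$ and $p_i\to p$ setwise, then $d(p_i,p)\to0$.

**LEMMA 2.4.** *A model is Bayes consistent if and only if it satisfies* (W). *If the model is convex, or bounded and without isolated points, this remains true when "exponentially fast" is deleted from Definition 2.2.*

The lemma rests on known ideas. Condition (W) is a setwise form of the sequential identifiability of Bariletto, Flores and Walker (2025), and its sufficiency comes from Schwartz (1965). The proof of necessity follows the pattern of the counterexample of Barron, Schervish and Wasserman (1999).

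**THEOREM 2.5.** *Let $\mathscr P$ be a model with envelope $H$ which satisfies* (W), *and let $\delta>0$. There is a resistant, ML-consistent model $\mathscr Q\supseteq\mathscr P$ whose envelope is at most $4H$ a.e. and whose members lie within distance $\delta$ of $\mathscr P$. Moreover:*

(i) *$\mathscr Q$ can be chosen so that $\mathscr Q\setminus\mathscr P$ is countable, and so that $\mathscr Q$ is bounded if $\mathscr P$ is bounded.*

(ii) *If $\mathscr P$ is closed and convex, $\mathscr Q$ can instead be chosen convex.*

*In both cases the maximal likelihood over $\mathscr Q$ satisfies $\liminf_n n^{-1}\log(L_n^*/L_n(p))>0$ $P_p$-a.e., for every $p\in\mathscr Q$.*

**THEOREM 2.6.** *In a resistant model, the set of points at which the model is ML-consistent satisfies* (W).

These three assertions are proved in Section 3. Together they give our main result.

**THEOREM 2.7.** *For a model $\mathscr P$ the following assertions are equivalent.*

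(a) *$\mathscr P$ is Bayes consistent.*

(b) *$\mathscr P$ is contained in a resistant model which is ML-consistent.*

(c) *$\mathscr P$ is contained in a resistant model which is ML-consistent at every point of $\mathscr P$.*

*If $\mathscr P$ is bounded, "resistant" may be replaced by "bounded". If $\mathscr P$ is closed and convex, it may be replaced by "convex".*

PROOF. Lemma 2.4 and Theorem 2.5 give (a) $\Rightarrow$ (b) in all three versions, and (b) $\Rightarrow$ (c) is trivial. Since bounded models and convex models are resistant, Theorem 2.6 and Lemma 2.4 give (c) $\Rightarrow$ (a). □

For an example, let $\mathscr P$ consist of the continuous densities $h$ on the circle $\mathbb R/\mathbb Z$ with

$$\tfrac12\le h\le2,\qquad \int|h(x+s)-h(x)|\,dx\le\sqrt s\quad(s>0).$$

This model is relatively compact in $L^1$, so it satisfies (W). It is ML-consistent at no point. Indeed, mix any $g\in\mathscr P$ with a little of the uniform density, add triangular peaks of width $w$ reaching almost 2 at the observations, and subtract a constant to normalize. For a fixed sample the peaks add $O(\sqrt{ws})$ to the integral above, so the result lies in $\mathscr P$ for small $w$. Hence every $g$ is the limit of a sequence of AML-estimates. By Theorem 2.5, all AML-estimates become consistent once we add a suitable countable set of densities bounded by 8.

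Resistance cannot be omitted from Theorem 2.7.

**THEOREM 2.8.** *Every bounded model is contained in an ML-consistent model obtained by adding countably many densities.*

The proof is in Section 3. Apply the theorem to the continuous densities on $[0,1]$ with values in $[\frac12,2]$. The sequence $1+\frac12\sin(2\pi kx)$ shows that (W) fails. We obtain an ML-consistent model carrying a prior whose posterior is inconsistent at a point of its Kullback–Leibler support. In this construction $n^{-1}\log L_n^*$ tends to infinity under the original densities, so Theorem 2.8 refers to Definition 2.1 and not to Strasser's variant.

## 3. Proofs

Given a model, discard a null set and the set $\{H=0\}$, and replace $d\mu$ by $H\,d\mu$ and each $h$ by $h/H$. None of the notions above is affected. The new measure is $\sigma$-finite and nonatomic. By the isomorphism theorem for such measures we may assume that $X=[0,l)$ with $l\le\infty$, that $\mu$ is Lebesgue measure, and that $H=1$. We call this the *normal form*. Densities constructed in normal form are carried back by multiplying by $H$ and setting them equal to zero on the discarded sets.

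Let $F_h$ be the distribution function of $h$, and let $\|\cdot\|$ be the norm of $L^2([0,l),e^{-y}dy)$.

**LEMMA 3.1.** *Let $q,q_1,q_2,\dots$ be uniformly bounded probability densities on $[0,l)$. Suppose that $F_{q_i}\to F_q$ on a dense set or in the norm $\|\cdot\|$. Then $q_i^{\otimes n}\to q^{\otimes n}$ setwise for every $n$.*

PROOF. By monotonicity and the continuity of $F_q$, the distribution functions converge everywhere. Hence the product measures converge on bounded boxes. The uniform bound extends this to all sets of finite Lebesgue measure. For any Borel set $B$ it follows that $\liminf_i\int_Bq_i^{\otimes n}\ge\int_Bq^{\otimes n}$. Apply this also to the complement of $B$. □

**PROOF OF LEMMA 2.4.** We use the normal form. Assume (W), and fix $p$ and $\epsilon$. By Lemma 3.1 there are finitely many rationals $y_j$ and an $a>0$ such that $d(h,p)\ge\epsilon$ implies $\max_j|F_h(y_j)-F_p(y_j)|\ge a$ for $h\in\mathscr P$. By Hoeffding's inequality, the empirical distribution function yields tests of $p$ against $\{h:d(h,p)\ge\epsilon\}$ whose errors of both kinds are uniformly exponentially small.

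Schwartz's theorem states that, if such tests exist and $p$ is in the Kullback–Leibler support, the posterior probability of the alternative tends to zero exponentially $P_p$-a.e. (Schwartz, 1965; see also Choi and Ramamoorthi, 2008). So the model is Bayes consistent.

Now suppose that $p_i\to p$ setwise and $d(p_i,p)\ge\epsilon$ for all $i$. By Lemma 3.1 and Mazur's theorem there are finitely supported priors $\pi_n$ on $\{p_1,p_2,\dots\}$ such that $\int h^{\otimes n}\pi_n(dh)$ is within $n^{-2}$ of $p^{\otimes n}$ in $L^1$. Put

$$R_n(\pi)=\int \frac{L_n(h)}{L_n(p)}\,\pi(dh),\qquad \pi'=\sum_{n\ge1}\frac{\pi_n}{n(n+1)} .$$

Then $P_p\{R_n(\pi_n)<\frac12\}\le2n^{-2}$, and therefore

$$R_n(\pi')\ge\frac1{2n(n+1)}\quad\text{eventually, }P_p\text{-a.e.}\tag{3}$$

For the prior $\frac12(\delta_p+\pi')$, the posterior probability of $\{h:d(h,p)\ge\epsilon\}$ does not decrease exponentially.

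Under either additional assumption there are $q_j\in\mathscr P$ with $0<I(p,q_j)\to0$. In the convex case take mixtures of $p$ and $p_1$. In the bounded case use $I(p,q)\le Kd(p,q)$. Put $b_j=-\log\int\sqrt{pq_j}\,d\mu>0$, and let $\pi''$ give mass $c\,4^{-j}e^{-2/b_j}$ to $q_j$, where $c$ normalizes. Then

$$E_pR_n(\pi'')^{1/2}\le\sqrt c\sum_j2^{-j}e^{-1/b_j-nb_j}\le\sqrt c\,e^{-2\sqrt n}.$$

Hence $R_n(\pi'')\le e^{-2\sqrt n}$ eventually, $P_p$-a.e. The prior $\frac12(\pi'+\pi'')$ has $p$ in its Kullback–Leibler support, and by (3) the posterior probability of $\{h:d(h,p)\ge\epsilon\}$ tends to one. □

**PROOF OF THEOREM 2.5.** Put $\mathscr P$ in normal form. For a probability density $h$ and $x\in X$ define

$$u_h(x)=4\exp\left(-\tfrac14\|1_{[x,l)}-F_h\|^2\right).$$

The squared norm is a weighted form of the scoring rule of Matheson and Winkler (1976). It is at most 1, and $\|F_g-F_h\|\le\frac12d(g,h)$. Hence

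$$3<u_h\le4,\qquad |u_g-u_h|\le d(g,h).\tag{4}$$

The second derivative of $v\mapsto\exp(-\frac14\|v\|^2)$ in the direction $w$ has the sign of $\langle v,w\rangle^2-2\|w\|^2$, which is nonpositive for $\|v\|\le1$. So $u_h(x)$ is concave in $h$. If $\hat F_n$ is the empirical distribution function, then

$$\frac1n\sum_{i=1}^n\log u_h(x_i)=c_n-\tfrac14\|\hat F_n-F_h\|^2,\tag{5}$$

where $c_n$ depends on the sample but not on $h$.

Say that $g$ *has slack* if $s(g)=\inf_x(u_g(x)-g(x))>0$. Members of $\mathscr P$ have slack, and by concavity so do finite convex combinations of densities with slack.

*Step 1: adding peaks.* Let $g$ have slack, let $k\ge2$ be an integer, and let $0<\epsilon<\min(1/k,s(g))$. Divide $X\cap[0,k)$ into finitely many intervals of positive length at most $\epsilon/(8k)$. For each nonempty union $S$ of at most $k$ of them, let

$$\tilde g=\max(g,\,u_g-1/k)\ \text{ on }S,\qquad \tilde g=g\ \text{ elsewhere}.$$

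Then $a=\int(\tilde g-g)\,d\mu\le\epsilon/2$. We call $f=\tilde g/(1+a)$ a *child* of $g$ of order $k$. There are finitely many of these, and each satisfies

$$d(f,g)\le\epsilon,\qquad f\ge e^{-\epsilon}g,\qquad f\ge u_g-3/k>1\ \text{ on }S.\tag{6}$$

Each child has slack, since $f\le u_g-\min(1/k,s(g))$ and $u_f\ge u_g-\epsilon$.

*Step 2: the model.* Let $\mathscr Q_0=\mathscr P$, and let $(g_{0,j})_{j\ge1}$ be a dense sequence in $\mathscr P$. Given $(g_{r,j})_{j\ge1}$, form for all $j\ge1$ and $k\ge2$ the children of $g_{r,j}$ of order $k$, with $\epsilon<\delta2^{-r-j-k}$. Let $C_r$ be the countable family so obtained. We regard it as indexed, so that each child has one parent.

- In case (i), let $\mathscr Q_{r+1}=\mathscr Q_r\cup C_r$, and let $(g_{r+1,j})_j$ enumerate $C_r$.
- In case (ii), let $\mathscr Q_{r+1}$ be the convex hull of $\mathscr Q_r\cup C_r$, and let $(g_{r+1,j})_j$ be a dense sequence in it.

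Put $\mathscr Q=\bigcup_r\mathscr Q_r$. All its members have slack, and the $g_{r,j}$ are dense in it. By (4) and (6), for any $h\in\mathscr Q$, any $x_1,\dots,x_n$ and any $\eta>0$, there is a child $f$ with

$$d(f,h)<\eta,\qquad f(x_i)>u_h(x_i)-\eta\quad(1\le i\le n).\tag{7}$$

Since $h\le u_h$, the maximal likelihood over $\mathscr Q$ is

$$L_n^*=\sup_{h\in\mathscr Q}\prod_{i=1}^nu_h(x_i),\tag{8}$$

and it equals the supremum of $L_n$ over the countably many children. So $\mathscr Q$ is a model with envelope at most 4. It is resistant by (7), because $u_g-\eta\ge\max(e^{-\eta}g,h/2)$ for $g,h\in\mathscr Q$ and $\eta\le1$.

In case (i), each child descends from some $g_{0,j}$, its *root*, and by (6) it is at least $e^{-\delta}$ times its root. If $\mathscr P$ is bounded, its members are at least $1/K$ a.e., and so $\mathscr Q$ is bounded.

*Step 3: $\mathscr Q$ satisfies* (W). The differences between the members of $C_r$ and their parents form a null sequence in $L^1$, with norms below $\delta2^{-r-3}$. The closed convex hull $B_r$ of this sequence contains 0 and is compact. Hence

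$$B=\Big\{\sum_{r\ge0}z_r:\ z_r\in B_r\Big\}$$

is compact. By induction on $r$, every member of $\mathscr Q$ is of the form $p+z$ with $p\in\mathscr P$ and $z\in B$. In particular it is within distance $\delta$ of $\mathscr P$.

Let $h_i=p_i+z_i$ converge setwise to $h\in\mathscr Q$. It suffices to show that every such sequence has a norm convergent subsequence. We may assume that $z_i\to z$ in norm.

In case (ii), $p_i\to h-z$ weakly. A closed convex set is weakly closed, so $h-z$ represents a member of $\mathscr P$. By (W) for $\mathscr P$, the $p_i$ converge in norm.

In case (i), take $p_i=h_i$ if $h_i\in\mathscr P$, and let $p_i$ be the root of $h_i$ otherwise. If one root occurs infinitely often, we are done. If not, each fixed child occurs in the line of descent of only finitely many $h_i$. For each $r$, the contribution of $C_r$ to $z_i$ then tends to zero. These contributions have a summable bound, so $z=0$ and $p_i\to h$ setwise.

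It follows that $h\le1$ a.e. By (6), every child exceeds 1 on a set of positive measure, so $h\in\mathscr P$. Again (W) for $\mathscr P$ gives convergence in norm.

*Step 4: consistency.* Let $p\in\mathscr Q$. From (5), (8) and $h\le u_h$ we obtain

$$\|\hat F_n-F_h\|^2\le4\Delta_n(h)+\|\hat F_n-F_p\|^2,\qquad h\in\mathscr Q .$$

If $(T_n)$ is a sequence of AML-estimates at $p$, the Glivenko–Cantelli theorem gives $\|F_{T_n}-F_p\|\to0$ $P_p$-a.e. Lemma 3.1 and Step 3, applied to each such sample sequence, give $d(T_n,p)\to0$. Finally, (8) and the law of large numbers give

$$\liminf_n\frac1n\log\frac{L_n^*}{L_n(p)}\ge\int p\log\frac{u_p}{p}\,d\mu>0\qquad P_p\text{-a.e.}\quad\square$$

For Theorem 2.6 we need a substitute for a uniform law of large numbers. The existence of the limit below is familiar from Perlman (1972). What we need is its continuity.

**LEMMA 3.2.** *Let $\mathscr F$ be a nonempty countable family of measurable functions on $[0,l)$, bounded in absolute value by $b$. For every probability density $q$,*

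$$\sup_{\ell\in\mathscr F}\frac1n\sum_{i=1}^n\ell(x_i)$$

*converges in $P_q$-probability to a constant $\Lambda(q)$. If uniformly bounded densities $q_i$ converge setwise to $q$, then $\Lambda(q_i)\to\Lambda(q)$.*

PROOF. The sequence $a_n(q)=E_q\sup_\ell\sum_{i\le n}\ell(x_i)$ is subadditive, so $a_n(q)/n$ converges to $\Lambda(q)=\inf_na_n(q)/n$. Changing one observation changes the normalized supremum by at most $2b/n$. By the Efron–Stein inequality its variance is $O(1/n)$, which proves convergence in probability.

By Lemma 3.1, $a_n(q_i)\to a_n(q)$ for each $n$. Hence $\limsup_i\Lambda(q_i)\le\Lambda(q)$.

A maximal coupling of each observation gives $|\Lambda(q)-\Lambda(q')|\le b\,d(q,q')$. Further, a sample from $sq+(1-s)q'$ consists of a binomial number $N$ of observations from $q$ and $n-N$ observations from $q'$. Taking the supremum separately over the two groups gives, with $a_0=0$,

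$$a_n(sq+(1-s)q')\le E\{a_N(q)+a_{n-N}(q')\}.$$

Dividing by $n$ and letting $n\to\infty$ shows that $\Lambda$ is convex. Its sublevel sets are thus closed and convex in $L^1$, hence weakly closed. Therefore $\liminf_i\Lambda(q_i)\ge\Lambda(q)$. □

**PROOF OF THEOREM 2.6.** Put the resistant model in normal form. Suppose that it is ML-consistent at $p,p_1,p_2,\dots$, that $p_i\to p$ setwise, and that $d(p_i,p)\ge3\epsilon>0$ for all $i$.

Enlarge the countable set $D$ of (1) so that it contains $p$, and contains $N(g,h,1/m)$ whenever $g,h\in D$ and $m\in\mathbb N$. Almost surely no observation falls in the countably many null sets involved. Let $T_n$ be the first element of $D$ with $\Delta_n(T_n)<1/n$. This defines AML-estimates at every point of the model.

There is a $\gamma>0$ such that the event

$$\Omega_n(\gamma)=\{\Delta_n(f)\ge\gamma\text{ for all }f\in D\text{ with }d(f,p)\ge\epsilon\}$$

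has $P_p$-probability at least $\frac12$ for all large $n$. Otherwise we could choose $n_1<n_2<\cdots$ with $P_p(\Omega_{n_m}(1/m))<\frac12$. Outside this event, replace $T_{n_m}$ by the first $f\in D$ with $d(f,p)\ge\epsilon$ and $\Delta_{n_m}(f)<1/m$. The result would be an inconsistent sequence of AML-estimates at $p$.

Fix $\eta=1/m<\min(\epsilon/2,\gamma/6)$, and take $t$ from Definition 2.3. Choose $\kappa\in(0,1)$ so that $Y=\{p\ge\kappa\}$ satisfies $P_p(X\setminus Y)\log(1/t)<\eta$. The same inequality holds for $P_{p_i}$ if $i$ is large. Let $\alpha_n$ be the fraction of the first $n$ observations outside $Y$. Under each of these measures, almost surely $\alpha_n\log(1/t)\le\eta$ eventually.

For $g\in D$ put

$$\ell_g=1_Y\log\max(g,tp),\qquad M_n(g)=\frac1n\sum_{j=1}^n\ell_g(x_j),$$

where $\ell_g=0$ outside $Y$. These functions take values in $[\log(t\kappa),0]$.

Let $g\in D$. Apply resistance to the pair $(g,p)$, and then to the resulting density and $T_n$. We obtain an $f\in D$, depending on the sample, such that $d(f,g)\le2\eta$ and, at every observation,

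$$f\ge e^{-2\eta}\max(g,tp),\qquad f\ge tT_n .$$

Use the first bound on $Y$ and the second outside $Y$. This yields

$$\Delta_n(T_n)-\Delta_n(f)=\frac1n\log\frac{L_n(f)}{L_n(T_n)}\ge M_n(g)-M_n(T_n)-2\eta-\alpha_n\log\frac1t .$$

Consequently, whenever $\alpha_n\log(1/t)\le\eta$,

$$M_n(g)\le M_n(T_n)-\Delta_n(f)+3\eta+1/n.\tag{9}$$

Let $A=\{g\in D:d(g,p)\ge2\epsilon\}$. By ML-consistency at $p_i$, we have $T_n\in A$ eventually, $P_{p_i}$-a.e. In particular $A$ is not empty. Let $\Lambda_A$ and $\Lambda_D$ be the functionals of Lemma 3.2 for $\{\ell_g:g\in A\}$ and $\{\ell_g:g\in D\}$.

Take the supremum over $g\in D$ in (9) and use $\Delta_n(f)\ge0$. This gives $\Lambda_D(p_i)\le\Lambda_A(p_i)+3\eta$ for all large $i$. By Lemma 3.2,

$$\Lambda_D(p)\le\Lambda_A(p)+3\eta.\tag{10}$$

On the other hand, if $g\in A$ then $d(f,p)\ge\epsilon$. So (9) shows that

$$\sup_{g\in A}M_n(g)\le\sup_{g\in D}M_n(g)-\gamma+3\eta+1/n$$

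with $P_p$-probability at least $\frac12-o(1)$. Both suprema converge in probability to constants, whence $\Lambda_A(p)\le\Lambda_D(p)-\gamma+3\eta$. With (10) this gives $\gamma\le6\eta$, a contradiction. □

**PROOF OF THEOREM 2.8.** In the inconsistency examples of Bahadur (1958) and Ferguson (1982), an extreme observation dominates the likelihood. We use such an observation to select the size of a sieve.

Take a member of the bounded model $\mathscr P$ as dominating measure. We may then assume that $X=(0,1]$, that $\mu$ is Lebesgue measure, that $H\le K$, and that each member is at least $1/K$ a.e. Let $(g_j)$ be a dense sequence in $\mathscr P$.

Divide $X_k=(2^{-k-1},2^{-k}]$ into intervals $J$ of equal length $\lambda_k\le\exp(-8^k)$, and put $b_k=-\log(k\lambda_k)$. For $k\ge k_0$ and $j\le k$, define the densities *of rank $k$* by

$$h_{k,j,J}=c_{k,j}\,g_j\,1_{(2^{-k-1},1]}+e^{b_k}1_J ,$$

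where $c_{k,j}$ normalizes. The second term has mass $1/k$. Hence $c_{k,j}\to1$ and $d(h_{k,j,J},g_j)\to0$ as $k\to\infty$, uniformly in $j$ and $J$.

Choose $k_0\ge2$ so that $c_{k,j}\le2$ and $b_k>k(2+\log 2K)$ for $k\ge k_0$. Then $h_{k,j,J}$ is at most $2K$ outside $J$, and lies between $e^{b_k}$ and $2e^{b_k}$ on $J$. Let $\mathscr Q$ consist of $\mathscr P$ and these densities. It satisfies (1) and (2).

First let the true density $q$ have rank $k$. Almost surely all observations exceed $2^{-k-1}$, so members of $\mathscr P$ and members of higher rank have likelihood at most $(2K)^n$. But

$$\frac1n\log L_n(q)\to\int q\log q\,d\mu\ge\frac{b_k}{k}-1>1+\log2K .$$

AML-estimates therefore eventually belong to the finite set of densities of rank at most $k$. Their consistency follows from the law of large numbers and the positivity of $I(q,h)$ for $d(q,h)>0$.

Now let the true density be $p\in\mathscr P$, and define $k=k(n)$ by $\min_{i\le n}x_i\in X_k$. By the Borel–Cantelli lemma, almost surely $n^{-3}<\min_{i\le n}x_i\le n^{-1/2}$ eventually. Thus $k\to\infty$, and eventually

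$$k<3\log_2n,\qquad n<4^{k+1}.\tag{11}$$

For fixed $m$, the probability that two of the first $4^{m+1}$ observations lie in the same interval $J\subseteq X_m$ is at most $16^{m+1}K\lambda_m$. This is summable. Hence eventually each interval of rank $k(n)$ contains at most one of $x_1,\dots,x_n$.

Densities of rank below $k$ vanish at the smallest observation. Members of $\mathscr P$, densities of rank above $k$, and densities of rank $k$ whose interval contains no observation have likelihood at most $(2K)^n$. The remaining densities exist for every $j\le k$ and satisfy, uniformly in $j$ and $J$,

$$\frac1n\log L_n(h_{k,j,J})=\frac{b_k}n+\frac1n\sum_{i=1}^n\log g_j(x_i)+o(1).$$

By (11), $b_k/n\to\infty$. So an AML-estimate $T_n$ is eventually of this last type, and its index $j(n)$ maximizes $n^{-1}\sum_i\log g_j(x_i)$ over $j\le k$ up to $o(1)$.

Hoeffding's inequality and the Borel–Cantelli lemma give

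$$\max_{j\le3\log_2n}\Big|\frac1n\sum_{i=1}^n\log g_j(x_i)-\int p\log g_j\,d\mu\Big|\to0\qquad P_p\text{-a.e.}$$

Therefore

$$I(p,g_{j(n)})\le\min_{j\le k}I(p,g_j)+o(1)\le K\min_{j\le k}d(p,g_j)+o(1)\to0 .$$

By Pinsker's inequality $d(g_{j(n)},p)\to0$, and hence $d(T_n,p)\to0$ $P_p$-a.e. □

## REFERENCES

BAHADUR, R. R. (1958). Examples of inconsistency of maximum likelihood estimates. *Sankhyā* **20** 207–210.

BARILETTO, N., FLORES, B. and WALKER, S. G. (2025). Posterior consistency in parametric models via a tighter notion of identifiability. arXiv:2504.11360.

BARRON, A., SCHERVISH, M. J. and WASSERMAN, L. (1999). The consistency of posterior distributions in nonparametric problems. *Ann. Statist.* **27** 536–561.

CHOI, T. and RAMAMOORTHI, R. V. (2008). Remarks on consistency of posterior distributions. arXiv:0805.3248.

FERGUSON, T. S. (1982). An inconsistent maximum likelihood estimate. *J. Amer. Statist. Assoc.* **77** 831–834.

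GRENANDER, U. (1981). *Abstract Inference.* Wiley, New York.

MATHESON, J. E. and WINKLER, R. L. (1976). Scoring rules for continuous probability distributions. *Management Sci.* **22** 1087–1096.

PERLMAN, M. D. (1972). On the strong consistency of approximate maximum likelihood estimators. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **1** 263–281.

SCHWARTZ, L. (1965). On Bayes procedures. *Z. Wahrscheinlichkeitstheorie verw. Geb.* **4** 10–26.

STRASSER, H. (1981). Consistency of maximum likelihood and Bayes estimates. *Ann. Statist.* **9** 1107–1113.

VAPNIK, V. N. (1995). *The Nature of Statistical Learning Theory.* Springer, New York.

WALD, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* **20** 595–601.

WALKER, S. and HJORT, N. L. (2001). On Bayesian consistency. *J. Roy. Statist. Soc. Ser. B* **63** 811–821.

WOLFOWITZ, J. (1957). The minimum distance method. *Ann. Math. Statist.* **28** 75–88.
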